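# The Asymptotic Price of Negative Weights in Averaging Series Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen (2013) showed that negative weights can divide the optimal asymptotic integrated mean squared error (IMSE) of averaging series regression by an arbitrarily large factor $D$. This paper determines how much of that gain survives estimation. The regression function is held fixed, its approximation error is bounded by a sufficiently fast power law, and the errors are normal with known variance. For every estimator there is a function with limiting gain $D$ for which the IMSE is at least $(2/e-o(1))\ln D/\ln\ln D$ times the infeasible optimum at all large sample sizes, where $o(1)$ refers to $D\to\infty$. The constant $2/e$ is sharp: for every function with limiting gain $D$, a single feasible averaging estimator reaches this level at infinitely many sample sizes. Along a subsequence, however, any estimator can lose the entire gain. With $M$ nested models and no restriction on the gain, the classical oracle factor $2\ln M$ is only the worst-case peak loss for a fixed function. The sharp loss is $2\ln M/\ln\ln M$ on logarithmic average over sample sizes, and the largest loss that can persist is $(2/e)\ln M/\ln\ln M$.

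## 1 Introduction

Averaging estimators are usually built with non-negative weights. Hansen (2013) showed that this restriction can be costly in series regression. Suppose that only every $d^{th}$ coefficient is non-zero and that the approximation error decays as a power law with exponent $\alpha$. Then removing the restriction divides the optimal asymptotic IMSE by $D=d^{\alpha/(1+\alpha)}$. This compares two infeasible estimators. In his simulations, estimated negative weights helped in some designs and hurt in others, and he left the discrepancy open.

This paper asks how much of a gain of size $D$ can be collected from data. We keep Hansen's asymptotic framework, in which one regression function is fixed and the sample size grows. We call the ratio of an estimator's IMSE to the unconstrained optimum its *price*. Our results assume normal errors with known variance and a power law upper bound on the approximation error. No pattern is imposed on the coefficients.

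We find that the largest price which can be forced at all large sample sizes is $(2/e+o(1))\ln D/\ln\ln D$ as $D\to\infty$. The extremal example is Hansen's own model with $\alpha\sim\ln\ln D$, after each non-zero coefficient is moved to an unknown position within its group of $d$. The price at exceptional sample sizes is much larger. For every $D>1$ and every estimator, there is a function whose gain converges to $D$ but for which, along a subsequence, the estimator does no better than the optimal non-negative weights.

The analysis also refines a classical result. With $M$ regressors, the minimax price at a given sample size is known to be asymptotic to $2\ln M$. We construct an estimator for which no fixed function in our class can sustain that price. With the gain unrestricted, the sharp peak, average and persistent prices are

$$2\ln M,\qquad \frac{2\ln M}{\ln\ln M},\qquad \frac{2\ln M}{e\ln\ln M}.$$

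Optimal averaging with non-negative weights is compared with selection by Peng and Yang (2022), Xu and Zhang (2022) and Cui and Yang (2026). Peng (2023) shows that negative weights can improve the optimal rate. The factor $2\ln M$ is due to Donoho and Johnstone (1994a) and Foster and George (1994). The closest work on averaging concerns the all-subset optimum, which for orthonormal regressors is the benchmark used here. Peng, Li and Yang (2023) show that it cannot be attained in general, and Peng (2025) obtains the minimax lower bound $2\ln M$ and an estimator attaining that order. In these minimax bounds the least favorable coefficients change with the sample size. To our knowledge, the rates and constants above involving iterated logarithms are new.

Several of our tools are borrowed. Powers of a logarithm like the one in our power law example appear in Donoho and Johnstone (1994b). Our estimator is a relative of the false discovery rate thresholds of Abramovich, Benjamini, Donoho and Johnstone (2006). The energy below the threshold is central to Cohen, DeVore, Kerkyacharian and Picard (2001). Priors with one spike per block are standard (Johnstone, 2019), and lower bounds for a single function drawn from a prior appear in Antos, Györfi and Kohler (2000). The constant $1/e$ arises as it does in the oscillation theory of delay differential equations (Ladas, 1979).

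## 2 Series Regression

The observations $(y_i,z_i)$, $i=1,\dots,n$, are iid with $y_i=g(z_i)+e_i$, and $z_i$ has density $f$. Write $\|\cdot\|$ for the norm of $L^2(f)$. Let $\psi_1,\psi_2,\dots$ be the series terms after Gram–Schmidt orthonormalization in $L^2(f)$. This leaves the nested models unchanged, and our estimator does not require knowledge of $f$. For $g=\sum_m b_m\psi_m$, set

$$r_m=\sum_{j>m}b_j\psi_j,\qquad \phi_m=\|r_m\|^2=\sum_{j>m}b_j^2,\qquad \zeta_m^2=\sup_z\sum_{j\le m}\psi_j(z)^2.$$

The fitted models have orders $m=0,1,\dots,M_n$, with $M_n\ge2$.

**Assumption 1**

1. *$e_i\sim N(0,1)$ is independent of $z_i$.*
2. *$\zeta_m^2=O(m^\nu)$ for some $\nu\ge1$.*
3. *$M_n\asymp n^{1/\kappa}$ for some $\kappa>\nu+1$.*
4. *$g$ belongs to the class $\mathcal G$ of functions $\sum_m b_m\psi_m$ with $0<\phi_m=O(m^{-\kappa})$.*

Assumption 1.1 normalizes the known error variance to one.

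Assumption 1.2 holds under the usual design conditions with $\nu=2$ for power series and $\nu=1$ for splines (Newey, 1997).

Assumption 1.3 is Hansen's growth condition on $M_n$, specialized to a power of $n$. His simulation design has $\nu=2$ and $\kappa=5$.

Assumption 1.4 is the standard consequence of smoothness, together with the requirement that no finite model is exact. It gives $n\phi_{M_n}=O(1)$.

## 3 Estimators

Let $\widehat g_m$ be the least-squares estimator of order $m$, with $\widehat g_0=0$. Take weights $w_0,\dots,w_{M_n}$ summing to one, with cumulative weights $c_m=w_0+\dots+w_m$. The averaging estimator is

$$\sum_{m=0}^{M_n}w_m\widehat g_m=\sum_{m=1}^{M_n}(1-c_{m-1})(\widehat g_m-\widehat g_{m-1}).$$

To ensure finite moments we *trim* every averaging estimator. It is replaced by zero if the largest design matrix is singular or if its supremum norm exceeds $n$.

All our upper bounds on the price use one feasible choice of weights. Let $X_m^2$ be the fall in the sum of squared residuals when the $m^{th}$ regressor is added. Set $h(x)=2\ln x+6\ln(1+\ln x)$ for $x\ge1$ and $h(x)=0$ for $x<1$. Let $\widehat s$ be the smallest minimizer over $s\in\{1,2,4,\dots\}$ of

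$$\sum_{m=1}^{M_n}\min\{X_m^2,h(m/s)\}+40s. \tag{1}$$

Define $\widehat g^*$ as the trimmed averaging estimator with

$$c_{m-1}=1\{X_m^2\le h(m/\widehat s)\},\qquad m=1,\dots,M_n.$$

Its weights take values in $\{-1,0,1\}$. The constants 6 and 40 are chosen for ease of proof.

In our lower bounds, an *estimator* is any sequence of possibly randomized functions of the sample. It need not be an averaging estimator, and it may depend on $f$.

## 4 Integrated Mean Squared Error

Write $IMSE_n(\widehat g)=\mathbb E\|\widehat g-g\|^2$. Hansen's criterion for non-random weights is

$$I_n(c)=\phi_{M_n}+\sum_{m=1}^{M_n}\left(c_{m-1}^2b_m^2+\frac{(1-c_{m-1})^2}{n}\right). \tag{2}$$

In his notation, $I_n^2$ is its minimum over non-negative weights, that is, over $0\le c_0\le\dots\le c_{M_n}=1$, and $I_n^3$ is its unconstrained minimum. The latter is attained at $c_{m-1}=1/(1+nb_m^2)$. Hence

$$k_n:=nI_n^3=\sum_{m=1}^\infty\frac{nb_m^2}{1+nb_m^2}+O(1)\longrightarrow\infty, \tag{3}$$

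where the $O(1)$ term is non-negative. The proof of Theorem 1 shows that non-random $c_m\in[0,1]$ give an IMSE of at most $(1+o(1))I_n(c)$. Both optima are therefore available to someone who knows the best weights.

Define the *gain* from negative weights and the *price* of an estimator by

$$D_n=\frac{I_n^2}{I_n^3},\qquad P_n(\widehat g)=\frac{IMSE_n(\widehat g)}{I_n^3}.$$

The estimator improves on the optimal non-negative weights by the factor $D_n/P_n(\widehat g)$.

Our first result bounds the IMSE of $\widehat g^*$ by the energy in the coefficients which are too small to be located.

**Theorem 1** *Under Assumption 1, for each $\varepsilon\in(0,1]$ and all large $n$,*

$$n\,IMSE_n(\widehat g^*)\le(1+\varepsilon)\sum_{m}nb_m^2\,1\left\{nb_m^2\le(2+\varepsilon)\ln\frac m{k_n}\right\}+C_\varepsilon k_n, \tag{4}$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

For a converse, divide the positive integers into consecutive *cells* of lengths $d_1,d_2,\dots$, and take numbers $a_i>0$. Independently across cells, choose one position in cell $i$ uniformly at random, and give it the coefficient $\pm\sqrt{a_i}$ with a fair random sign. All other coefficients are zero. We call this a *cell model* if

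$$\Phi_i:=\sum_{l\ge i}a_l=O\left((d_1+\dots+d_i)^{-\kappa}\right). \tag{5}$$

Every realization then belongs to $\mathcal G$.

**Theorem 2** *Suppose Assumptions 1.1–1.3 hold. For each $\varepsilon\in(0,1)$ there is a $d_\varepsilon\ge2$ with the following property. For every cell model and every estimator $\widehat g$, almost every realization $g$ satisfies, for all large $n$,*

$$n\,IMSE_n(\widehat g)\ge(1-\varepsilon)\sum_i na_i\,1\{na_i\le\lambda_\varepsilon(d_i)\}-(\ln n)^3, \tag{6}$$

*where $\lambda_\varepsilon(d)=(2-\varepsilon)\ln d$ for $d\ge d_\varepsilon$, and $\lambda_\varepsilon(d)=\varepsilon/10$ otherwise.*

The IMSE in (6) is computed with $g$ held fixed, and the same $g$ serves at every large sample size. The estimator may know the cells and the magnitudes $a_i$.

## 5 Bounded Gain

Let $\mathcal G(D)$ be the set of $g\in\mathcal G$ with $\limsup_n D_n\le D$. Our lower bounds use only functions for which $D_n$ converges to $D$, as it does in Hansen's examples.

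**Theorem 3** *Under Assumption 1, for each $\delta>0$ the following holds for all sufficiently large $D$. For every estimator $\widehat g$ there is a $g\in\mathcal G$ with $D_n\to D$ and*

$$\liminf_{n\to\infty}P_n(\widehat g)\ge(1-\delta)\frac{2\ln D}{e\ln\ln D}. \tag{7}$$

*For every $g\in\mathcal G(D)$,*

$$\liminf_{n\to\infty}P_n(\widehat g^*)\le(1+\delta)\frac{2\ln D}{e\ln\ln D}. \tag{8}$$

Theorem 3 says that an infeasible gain of $D$ guarantees a feasible gain of about $eD\ln\ln D/(2\ln D)$ at infinitely many sample sizes, and guarantees no more. The estimator $\widehat g^*$ does not use $D$. The statement is asymptotic in $D$, so it does not rank estimators in small cases such as $d=2$.

The example for (7) has $a_i=i^{-1-\alpha}$ and $d_i=d$. It has the same limiting gain as Hansen's periodic model, but the unknown positions are essential to the bound. For large $d$ it forces a price of about

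$$\frac{(2\ln d)^{\alpha/(1+\alpha)}}{1+\alpha},$$

which is largest at $1+\alpha=\ln(2\ln d)$. Inequality (8) shows that, to first order, no other function in $\mathcal G(D)$ is persistently harder.

The next result concerns the remaining sample sizes. Write

$$\mathcal A_H(x_n)=\frac1{\ln H}\sum_{n\le H}\frac{x_n}{n}$$

for the logarithmic average of a sequence.

**Theorem 4** *Under Assumption 1, for every $D>1$ and every estimator $\widehat g$ there is a $g\in\mathcal G$ with $D_n\to D$ and*

$$\limsup_{n\to\infty}P_n(\widehat g)\ge D. \tag{9}$$

*There is an absolute constant $C$ such that, for all $D\ge1$, $g\in\mathcal G(D)$ and $x\ge2$,*

$$\limsup_{n\to\infty}P_n(\widehat g^*)\le CD,\qquad \limsup_{H\to\infty}\mathcal A_H\big(1\{P_n(\widehat g^*)>x\}\big)\le\frac{C\ln(Dx)}{x}. \tag{10}$$

Inequality (9) is equivalent to $\limsup_n IMSE_n(\widehat g)/I_n^2\ge1$. Thus convergence of the gain to a limit, however large, does not ensure any proportional feasible improvement at all large sample sizes. By (10) such failures are rare when $D$ is large, since a price much above $\ln D$ occurs only on a set of small logarithmic density.

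## 6 Unrestricted Gain

We now allow every $g\in\mathcal G$. Set $\Lambda_n=2\ln M_n$.

**Theorem 5** *Under Assumption 1,*

$$\inf_{\widehat g}\sup_{g\in\mathcal G}\ \limsup_{n\to\infty}\ \frac{P_n(\widehat g)}{\Lambda_n}=1, \tag{11}$$

$$\inf_{\widehat g}\sup_{g\in\mathcal G}\ \limsup_{H\to\infty}\ \mathcal A_H\left(\frac{P_n(\widehat g)}{\Lambda_n/\ln\Lambda_n}\right)=1, \tag{12}$$

*and*

$$\inf_{\widehat g}\sup_{g\in\mathcal G}\ \liminf_{n\to\infty}\ \frac{P_n(\widehat g)}{\Lambda_n/\ln\Lambda_n}=\frac1e. \tag{13}$$

*All three infima are attained by $\widehat g^*$.*

Equation (11) is the fixed-function form of the Donoho–Johnstone factor. Equation (12) implies that, for every $g\in\mathcal G$ and $\delta>0$, the sample sizes with $P_n(\widehat g^*)>\delta\Lambda_n$ have logarithmic density zero.

To see where the iterated logarithm comes from, consider one coefficient. It is expensive relative to the optimum only while $nb_m^2$ lies between 1 and $\Lambda_n$, which is an interval of length $\ln\Lambda_n$ in $\ln n$. After that it has been located, but it continues to contribute about one unit to $k_n$. Keeping the price high requires a growing supply of new coefficients, and this supply inflates the benchmark. The most damaging steady supply multiplies $k_n$ by $e$ over each such interval.

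## 7 Proofs

We write $M=M_n$, use $|\cdot|$ for the Euclidean norm, and let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the sample inner product and norm.

Let $\Psi$ be the $n\times M$ matrix $(\psi_m(z_i))$. Put $\eta_n=1/\ln n$, and let $\mathcal E_n$ be the event that all eigenvalues of $\Psi'\Psi/n$ lie in $[1-\eta_n,1+\eta_n]$. We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. If independent positive semi-definite $M\times M$ matrices have norms at most $R$ and their sum has mean $I$, then for $0<\eta<1$ the sum has an eigenvalue outside $[1-\eta,1+\eta]$ with probability at most $2M\exp(-\eta^2/(3R))$. Taking $R=\zeta_M^2/n$ shows that $\mathbb P(\mathcal E_n^c)$ vanishes faster than any power of $n$.

**Proof of Theorem 1:** *Step 1: Reduction to normal means.* On $\mathcal E_n$, let $\widehat\psi_1,\dots,\widehat\psi_M$ be the Gram–Schmidt basis for $\langle\cdot,\cdot\rangle_n$, and put $X_m=\sqrt n\langle y,\widehat\psi_m\rangle_n$. Then $\widehat g_m-\widehat g_{m-1}=X_m\widehat\psi_m/\sqrt n$. Given the design, $X_m=\mu_m+\xi_m$ with $\xi_m$ iid $N(0,1)$, where

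$$\mu_m=\omega_m\sqrt n\,b_m+\rho_m,\qquad \omega_m=\langle\psi_m,\widehat\psi_m\rangle_n,\qquad \rho_m=\sqrt n\langle r_m,\widehat\psi_m\rangle_n.$$

The number $\omega_m^2$ is the squared sample distance from $\psi_m$ to the span of its predecessors, so $|\omega_m^2-1|\le\eta_n$. Since $\|\widehat\psi_m\|^2\le2$ for large $n$, the Cauchy–Schwarz inequality gives $\rho_m^2\le2n\sum_{j\le m}\langle r_m,\psi_j\rangle_n^2$. These sample inner products have mean zero. Hence $U=\sum_{m\le M}\rho_m^2$ satisfies

$$\mathbb E[U;\mathcal E_n]\le2\sum_m\zeta_m^2\phi_m<\infty. \tag{14}$$

Consider any $\widetilde g=n^{-1/2}\sum_m\widehat\mu_m\widehat\psi_m$. On $\mathcal E_n$,

$$n\|\widetilde g-g\|^2\le n\phi_M+(1-\eta_n)^{-1}\left(|\widehat\mu-\mu|+\sqrt n\|r_M\|_n\right)^2.$$

If $\sup|\widetilde g|>n$, then $\|\widetilde g\|>n/\zeta_M>2\|g\|$ for large $n$, so trimming lowers the loss. Off $\mathcal E_n$ the trimmed loss is $O(n^2)$. Since $n\mathbb E\|r_M\|_n^2=n\phi_M=O(1)$, for each $\delta>0$ the trimmed estimator satisfies

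$$n\,IMSE_n\le(1+\delta)\,\mathbb E\left[|\widehat\mu-\mu|^2;\mathcal E_n\right]+O(1). \tag{15}$$

For non-random $c_m\in[0,1]$, the conditional mean of $|\widehat\mu-\mu|^2$ is $\sum_m(c_{m-1}^2\mu_m^2+(1-c_{m-1})^2)$. Together with (3) and (14), this proves the claim made after (3).

*Step 2: A bound for normal means.* Fix the design. Let $S_s=\{m:X_m^2>h(m/s)\}$ for real $s>0$, and $\widehat\mu_m=X_m1\{m\in S_{\widehat s}\}$. We show that, for $\gamma>2$ and any $k\ge\max\{1,\sum_m\min(\mu_m^2,1)\}$,

$$\mathbb E|\widehat\mu-\mu|^2\le\sum_m\mu_m^2\,1\{\mu_m^2\le\gamma\ln(m/k)\}+C_\gamma k. \tag{16}$$

The loss equals $W_{\widehat s}+\sum_{m\notin S_{\widehat s}}\mu_m^2$, where $W_s=\sum_{m\in S_s}\xi_m^2$ is non-decreasing in $s$.

For $j=0,2,4$, the function $\mu\mapsto\mathbb E[\xi^j1\{|\mu+\xi|>t\}]$ is even, and it and its second derivative are bounded uniformly in $t$. It therefore exceeds its value at zero by at most $C\min(\mu^2,1)$. Its value at zero decreases in $t$. That value is at most $e^{-t^2/2}$ for $j=0$, and at most $C(1+t^3)e^{-t^2/2}$ for $j=2,4$. Moreover,

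$$\int_0^\infty e^{-h(x)/2}dx=\frac32,\qquad\int_0^\infty h(x)^{3/2}e^{-h(x)/2}dx<\infty.$$

Comparing sums with integrals, and using independence for the second moment, we obtain

$$\mathbb E\,\#S_s\le\tfrac32s+Ck,\qquad \mathbb EW_s^2\le C(s+k)^2.$$

Suppose $\widehat s=s\ge2$. Compare (1) at $s$ and $s/2$. Only terms with $m\in S_s$ differ, and $h(2x)-h(x)\le8\ln2<6$. Hence $20s\le6\,\#S_s$. Since $\#S_s$ is a sum of independent indicators,

$$\mathbb P(\widehat s=s)\le2^{-3s}\,\mathbb E\,2^{\#S_s}\le2^{-3s}e^{3s/2+Ck}\le e^{-s/2}$$

for $s\ge C_1k$, where $C_1\ge2$ is absolute. By the Cauchy–Schwarz inequality,

$$\mathbb EW_{\widehat s}\le\mathbb EW_{C_1k}+\sum_{s\ge C_1k}Cse^{-s/4}\le Ck.$$

For the omitted coefficients, let $s_0$ be the power of two in $[k,2k)$ and put $t_m=h(m/s_0)^{1/2}$. Then

$$\sum_{m\notin S_{\widehat s}}(X_m^2-t_m^2)_+\le40s_0. \tag{17}$$

If $\widehat s\ge s_0$, the left side is zero. If $\widehat s<s_0$, subtract (1) at $s_0$ from (1) at $\widehat s$. Each difference of minima is non-negative, and it equals $(X_m^2-t_m^2)_+$ when $m\notin S_{\widehat s}$. This gives (17).

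Since $h(x)\sim2\ln x$, there are $B>1$ and $\theta<1$, depending only on $\gamma$, such that $t_m\le\theta|\mu_m|$ whenever $\mu_m^2>\max\{B,\gamma\ln(m/k)\}$. There are at most $k$ such indices, and for each of them

$$(1-\theta)^2\mu_m^2\le2(X_m^2-t_m^2)_++2\xi_m^2.$$

By (17), those omitted contribute at most $C_\gamma k$ in expectation. Indices with $\mu_m^2\le B$ contribute at most $Bk$. All others appear in the sum in (16), which is therefore proved.

*Step 3: Conclusion.* On $\mathcal E_n$, for large $n$, we may apply (16) with $k=6k_n+2U\ge k_n$ and $\gamma=2+\varepsilon/2$. Indices with $|\rho_m|\ge\delta|\mu_m|$ contribute at most $U/\delta^2$ to its sum. For the others,

$$\frac{1-\eta_n}{(1+\delta)^2}\le\frac{\mu_m^2}{nb_m^2}\le\frac{1+\eta_n}{(1-\delta)^2}.$$

Choose $\delta$ small in terms of $\varepsilon$, and use (14) and (15). The $O(1)$ terms are eventually smaller than $k_n$, and (4) follows. ■

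**Proof of Theorem 2:** Let $\mathcal H_n$ be the set of cells which lie within $\{1,\dots,M\}$ and have $na_i\le\lambda_\varepsilon(d_i)$. Put $\Sigma_n=\sum_{i\in\mathcal H_n}na_i$. By (5), the sum in (6) is $\Sigma_n+O(1)$. We may therefore restrict attention to those $n$ with $\Sigma_n\ge(\ln n)^3/2$, since for other large $n$ the bound is negative. As $\kappa>2$, we have $na_i\le\ln n$ on $\mathcal H_n$ for large $n$.

*Step 1: A more informative experiment.* Put $n'=(1+\eta_n)n$. Suppose we observe $Y_m=b_m+\xi_m/\sqrt{n'}$ for $m\le M$, with $\xi_m$ iid $N(0,1)$, together with all coefficients in cells outside $\mathcal H_n$. In particular $r_M$ is known. Draw a design from its law conditional on $\mathcal E_n$, and set

$$y=\Psi Y+(r_M(z_1),\dots,r_M(z_n))'+v,\qquad v\sim N(0,I-\Psi\Psi'/n').$$

The covariance matrix of $v$ is positive semi-definite on $\mathcal E_n$. For every $g$, this simulated sample has the law of the original sample conditional on $\mathcal E_n$.

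Apply $\widehat g$ to the simulated sample. Take its vector of $\psi$-coefficients in cell $i$ and project it on the ball of radius $\sqrt{a_i}$ about zero, obtaining $\widetilde b^{(i)}$. Let $b^{(i)}$ be the true vector and $L_i=n|\widetilde b^{(i)}-b^{(i)}|^2\in[0,4na_i]$. Projection cannot increase the loss, so Bessel's inequality gives

$$n\,IMSE_n(\widehat g)\ge\mathbb P(\mathcal E_n)\,\mathbb E\Big[\sum_{i\in\mathcal H_n}L_i\,\Big|\,g\Big]. \tag{18}$$

*Step 2: One cell.* Let $V_i=na_i-n|\mathbb E[b^{(i)}\mid Y]|^2$. We claim that $d_\varepsilon$ can be chosen so that, for large $n$,

$$\mathbb EV_i\ge(1-\varepsilon/4)\,na_i\qquad\text{for all }i\in\mathcal H_n. \tag{19}$$

Put $x=n'a_i$ and $Z_m=\sqrt{n'}\,Y_m$. The posterior probability $\pi_m$ of position $m$ in the cell is proportional to $\cosh(\sqrt xZ_m)$, and

$$1-\frac{V_i}{na_i}=\sum_m\pi_m^2\tanh^2(\sqrt xZ_m)\le\min\Big\{\max_m\pi_m,\ x\sum_m\pi_mZ_m^2\Big\}.$$

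The mean of $\max_m\pi_m$ is the probability that the largest $|Z_m|$ occurs at the true position. This is at most $\mathbb P(\sqrt x+|\xi_1|\ge\max_{2\le m\le d_i}|\xi_m|)$, which tends to zero as $d_i\to\infty$, uniformly in $x\le(2-\varepsilon/2)\ln d_i$. This determines $d_\varepsilon$. The mean of the second bound is $x(1+x)$, which is at most $\varepsilon/4$ for $x\le\varepsilon/8$. This covers $d_i<d_\varepsilon$ and proves (19).

*Step 3: All large sample sizes.* Given the observations and the randomization in Step 1, the vectors $b^{(i)}$, $i\in\mathcal H_n$, are independent. Thus the $L_i$ are conditionally independent, with conditional means at least $V_i$. The $V_i\in[0,na_i]$ are themselves independent. Apply Hoeffding's inequality to each of these two sums, with deviation $\varepsilon\Sigma_n/8$. Since $\sum_{i\in\mathcal H_n}(na_i)^2\le\Sigma_n\ln n$, we obtain

$$\mathbb P\Big(\sum_{i\in\mathcal H_n}L_i<(1-\varepsilon/2)\Sigma_n\Big)\le2\exp\left(-\frac{\varepsilon^2\Sigma_n}{512\ln n}\right).$$

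This is summable over the $n$ under consideration. The corresponding probabilities conditional on $g$ therefore have a finite sum, and tend to zero, for almost every $g$. Now (18) gives (6). ■

The remaining proofs use three lemmas. For $g\in\mathcal G$ define

$$N(t)=\sum_m\min(e^tb_m^2,1),\qquad J(t)=e^{-t}N(t),\qquad u(t)=-\ln J(t).$$

The function $N$ is locally Lipschitz and diverges. Its left derivative is

$$N'(t)=\sum_me^tb_m^2\,1\{e^tb_m^2\le1\}\in(0,N(t)].$$

Thus $u$ is non-decreasing with slope at most one. It is strictly increasing for large $t$ and diverges.

Let $\Delta(t)$ be the smallest $x\ge0$ with $\sum_{m>N(t)e^x}b_m^2\le J(t)$. By Assumption 1.4,

$$\Delta(t)\le t/\kappa\qquad\text{for large }t. \tag{20}$$

Write $P(t)=P_n(\widehat g^*)$ with $n=\lfloor e^t\rfloor$.

**Lemma 1** *For $\varepsilon\in(0,1]$, all large $t$, and every $\lambda\ge(2+2\varepsilon)(\Delta(t)+1)$,*

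$$P(t)\le(1+\varepsilon)^3\,\frac{\lambda N'(t-\ln\lambda)}{N(t+\ln\varepsilon)}+C'_\varepsilon, \tag{21}$$

*where $C'_\varepsilon$ depends only on $\varepsilon$. In particular, there is an absolute constant $C_0\ge1$ such that, for large $t$ and every $\lambda\ge4(\Delta(t)+1)$,*

$$P(t)\le C_0\exp\{u(t)-u(t-\ln\lambda)\}. \tag{22}$$

**Proof:** We have $\min(\varepsilon x,1)/(1+\varepsilon)\le x/(1+x)\le\min(x,1)$ for $x\ge0$. With (3), this gives

$$\frac{1-o(1)}{1+\varepsilon}\,N(t+\ln\varepsilon)\le k_n\le(1+o(1))N(t). \tag{23}$$

The case $\varepsilon=1$ shows that $k_n\ge N(t)/e$ for large $t$.

In the sum in (4), the terms with $m>N(t)e^{\Delta(t)}$ total at most $N(t)\le ek_n$. The other non-zero terms have $\ln(m/k_n)\le\Delta(t)+1$, and so $e^tb_m^2\le\lambda$. They total at most $\lambda N'(t-\ln\lambda)$. Dividing by $k_n$ gives (21). For (22), take $\varepsilon=1$ and use $N'\le N$ together with $\lambda N(t-\ln\lambda)/N(t)=J(t-\ln\lambda)/J(t)\ge1$. ■

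**Lemma 2** *Let $\tau>0$ and $R(t)=N'(t)/N(t+\tau)$. Then $R\le1$, and on every interval of length $L$,*

$$\int R(t)\,dt\le1+\frac L\tau,\qquad \inf R(t)\le\frac{\exp(\tau^2/L)}{e\tau}.$$

**Proof:** The bound $R\le1$ follows from $N'\le N$. For any $a$, we have $\int_a^{a+\tau}R\le(N(a+\tau)-N(a))/N(a+\tau)\le1$, which gives the bound on the integral.

Put $\gamma=N'/N\in(0,1]$. Since $\ln x\le x-1$,

$$\ln R(t)=\ln\gamma(t)-\int_0^\tau\gamma(t+x)\,dx\le-\ln(e\tau)+\int_0^\tau\big(\gamma(t)-\gamma(t+x)\big)\,dx.$$

The integral of $\gamma(t)-\gamma(t+x)$ over any interval of $t$ is at most $x$. The average of $\ln R$ over our interval is therefore at most $-\ln(e\tau)+\tau^2/L$. ■

**Lemma 3** *Let $g,\bar g\in\mathcal G$. If $\phi_m/\bar\phi_m\to1$ and $\bar b_m^2$ is non-increasing, then $I_n^2(g)\sim\sum_m\bar b_m^2/(1+n\bar b_m^2)$.*

**Proof:** With $c_{-1}=0$, the bias part of (2) equals $\sum_{m=0}^M(c_m^2-c_{m-1}^2)\phi_m$. Its coefficients are non-negative when the weights are. Setting $c_0,\dots,c_{m_0-1}$ to zero keeps the weights non-negative and raises (2) by at most $m_0/n$. Given $\delta>0$, a large fixed $m_0$ therefore yields $I_n^2(g)\le(1+\delta)(I_n^2(\bar g)+m_0/n)$, and likewise with $g$ and $\bar g$ exchanged. By (3), $I_n^2(g)\sim I_n^2(\bar g)$.

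For $\bar g$ the unconstrained optimal cumulative weights are monotone. Thus $I_n^2(\bar g)=I_n^3(\bar g)$, and (3) completes the proof. ■

**Proof of Theorem 3 (7):** Set $d=\lceil D^{1+1/\ln\ln D}\rceil$, $\alpha=\ln D/\ln(d/D)$ and $\theta=\alpha/(1+\alpha)$. Then $d^\theta=D$. As $D\to\infty$, we have $\alpha\sim\ln\ln D$ and $\ln d\sim\ln D$. Take $a_i=i^{-1-\alpha}$ and $d_i=d$. Condition (5) holds once $\alpha\ge\kappa$.

By (3) and comparison with an integral, every realization has

$$I_n^3\sim\sum_i\frac{a_i}{1+na_i}\sim Bn^{-\theta},\qquad B=\int_0^\infty\frac{dx}{1+x^{1+\alpha}}\le1+\frac1\alpha.$$

Since $\Phi_{i+1}/\Phi_i\to1$, Lemma 3 applies with $\bar b_m^2=a_i/d$ on cell $i$. It gives $I_n^2\sim B(n/d)^{-\theta}$. Thus $D_n\to D$.

Fix $\varepsilon$, let $D$ be large enough that $d\ge d_\varepsilon$, and put $\lambda=(2-\varepsilon)\ln d$. As $n\to\infty$, we have $\sum_ia_i1\{na_i\le\lambda\}\sim\alpha^{-1}(\lambda/n)^\theta$. By Theorem 2, almost every realization satisfies

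$$\liminf_nP_n(\widehat g)\ge(1-\varepsilon)\frac{\lambda^\theta}{\alpha B}\ge(1-\varepsilon)\frac{\lambda}{1+\alpha}\exp\left(-\frac{\ln\lambda}{1+\alpha}\right).$$

The exponential tends to $1/e$ as $D\to\infty$. Taking $\varepsilon$ small proves (7). ■

**Proof of Theorem 3 (8):** We begin with two facts which hold for every $D\ge1$ and $g\in\mathcal G(D)$.

Let $n=\lfloor e^t\rfloor$, let $c$ attain $I_n^2$, and let $m(t)$ be the first index $m$ with $c_m\ge1/2$. From (2), $\phi_{m(t)}+m(t)/n\le4I_n^2$. By (23), for large $t$,

$$m(t)\le5DN(t),\qquad\phi_{m(t)}\le5DJ(t). \tag{24}$$

Put $\ell=\ln(5D)$, and define $t'$ by $u(t')=u(t)+\ell$. At $t'$, (24) reads $m(t')\le N(t)e^{t'-t}$ and $\phi_{m(t')}\le J(t)$. This gives the first fact,

$$\Delta(t)\le t'-t. \tag{25}$$

Next fix $p\ge1$ and put $q=\lceil\ell/p\rceil+1$. For large $j$ define $T_j$ by $u(T_j)=jp$, and set

$$G_j=T_j-T_{j-1}\ge1,\qquad\sigma_j=G_j+\dots+G_{j+q-1}.$$

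For $t\in[T_{j-1},T_j]$, (20) and (25) give $\Delta(t)\le\min(\sigma_j,t)$. We may thus use (22) with $\lambda=8\min(\sigma_j,t)$. If $P(t)>C_0e^p$, then $u(t-\ln\lambda)<u(t)-p\le u(T_{j-1})$. As $u$ is non-decreasing with slope at most one, we obtain the second fact:

$$t\in[T_{j-1},T_j],\ \ P(t)>C_0e^p\quad\Longrightarrow\quad\max(p,\ t-T_{j-1})<\ln\big(8\min(\sigma_j,t)\big). \tag{26}$$

Now let $D$ be large, and suppose that $P(t)>x:=(1+\delta/2)\,2\ell/(e\ln\ell)$ for all large $t$. It suffices to derive a contradiction. Take $p=\ln(x/C_0)$, so that $p\sim\ln\ell$ as $D\to\infty$. At $t=T_j$, (26) gives, for all large $j$,

$$e^{G_j}<8T_j,\qquad e^{G_j}<8\sigma_j.$$

The first inequality implies $T_j/T_{j-1}\to1$. Hence $\ln T_j=o(j)$, and so $G_j=o(j)$.

Suppose that $e^{G_j}\ge16qG_j$ for some large $j$. The second inequality gives $\sigma_j>2qG_j$, so $G_{j'}>2G_j$ for some $j<j'<j+q$. Since $e^y/y$ increases for $y\ge1$, the argument can be repeated at $j'$. The gaps then grow exponentially in the index along a subsequence, contradicting $G_j=o(j)$.

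Thus $e^{G_j}/G_j<16q\le48\ell$ for all large $j$, and so $G_j\le\ln\ell+O(\ln\ln\ell)$. It follows that, for all large $t$,

$$\Delta(t)\le\left(\frac\ell p+2\right)\big(\ln\ell+O(\ln\ln\ell)\big)=(1+o(1))\,\ell.$$

Here the $O$ and $o$ terms refer to $D\to\infty$ and do not depend on $g$.

For fixed $\varepsilon$ and large $D$, we can therefore use (21) with the constant $\lambda=(2+3\varepsilon)\ell$. Apply Lemma 2 with $\tau=\ln(\varepsilon\lambda)$ on arbitrarily long and distant intervals. This gives

$$\liminf_{t\to\infty}P(t)\le\frac{(1+\varepsilon)^3\lambda}{e\ln(\varepsilon\lambda)}+C'_\varepsilon.$$

For $\varepsilon$ small and then $D$ large, the right side is below $x$, which is the required contradiction. ■

**Proof of Theorem 4 (9):** Put $\beta=\ln D/(2\kappa)$. For $j\ge1$, let $j^*$ be the largest power of two not exceeding $j$, and set

$$K_j=\lceil e^{\beta(j+j^*)}\rceil,\qquad A_j=D^{-j}/K_j,\qquad B_j=\lceil DK_{j+1}\rceil.$$

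Divide the positive integers into consecutive blocks of lengths $B_j$. Divide block $j$ into $K_j$ cells, ending at the offsets $\lfloor lB_j/K_j\rfloor$ for $l=1,\dots,K_j$. Give each of these cells the squared coefficient $A_j$. Block $j$ has total energy $D^{-j}$ and ends at an index of order $O(D^{j/\kappa})$, so (5) holds.

Let $\bar b_m^2=D^{-j}/B_j$ on block $j$. This sequence is non-increasing. On block $j$ we have $|\phi_m-\bar\phi_m|\le2A_j=o(D^{-j})$ and $\bar\phi_m\ge D^{-j-1}$, so Lemma 3 applies. Note that $D^{-j}/B_j\sim A_{j+1}$, and that any fixed number of terms in the following sums is $O(1/n)=o(I_n^3)$. Hence

$$I_n^2\sim\sum_j\frac{D^{-j}}{1+nD^{-j}/B_j}\sim\sum_j\frac{D^{-j}}{1+nA_{j+1}}\sim D\sum_j\frac{D^{-j}}{1+nA_j}\sim DI_n^3.$$

Thus every realization has $D_n\to D$.

Now let $j\to\infty$ with $j+1$ a power of two, and take $n=\lfloor\sqrt j/A_j\rfloor$. The cells of block $j$ have $\ln d_i\sim\beta j/2$, while $nA_j\sim\sqrt j$. All later cells have $na_i\le nA_{j+1}\to0$. So every cell in blocks $j,j+1,\dots$ is counted in (6), and almost surely, for large $j$,

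$$n\,IMSE_n(\widehat g)\ge(1-\varepsilon)\,n\sum_{l\ge j}D^{-l}-(\ln n)^3.$$

On the other hand, (3) gives

$$k_n\le n\sum_{l>j}D^{-l}+\sum_{l\le j}K_l+O(1).$$

Both $\sum_{l\le j}K_l=O(K_j)$ and $(\ln n)^3=O(j^3)$ are negligible relative to $nD^{-j}\sim\sqrt jK_j$. Hence $\limsup_nP_n(\widehat g)\ge(1-\varepsilon)D$ almost surely. Let $\varepsilon\to0$ along a sequence. ■

**Proof of Theorem 4 (10):** Use (4) with $\varepsilon=1$, together with (24) and $k_n\ge N(t)/e$. The terms with $m>m(t)$ total at most $5DN(t)$. The other non-zero terms have $nb_m^2\le3\ln(5eD)$, so they total at most $3\ln(5eD)N(t)$. This proves the first inequality.

For the second, we may assume $x\ge eC_0$, since otherwise it is trivial for large $C$. Use (26) with $p=\ln(x/C_0)$. Fix a horizon $T$ and put $\lambda_j=8\min(\sigma_j,T)$. For large $j$, the set of $t\le T$ in $[T_{j-1},T_j]$ with $P(t)>x$ is empty unless $\lambda_j>e^p$. In that case its measure is at most $\ln\lambda_j\le pe^{-p}\lambda_j$.

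When $T_{j-1}\le T$, the number $\min(\sigma_j,T)$ is at most the length of $[T_{j-1},T_{j+q-1})\cap[0,2T]$. Each point lies in at most $q$ of these intervals, so the corresponding $\lambda_j$ sum to at most $16qT$. The measure of $\{t\in[0,T]:P(t)>x\}$ is therefore at most

$$16pqe^{-p}T+O(1)\le\frac{16C_0(\ell+2p)}{x}\,T+O(1).$$

The sample size $n$ corresponds to an interval of $t$ of length $\ln(1+1/n)\sim1/n$. Since $\ell+2p\le C\ln(Dx)$, the result follows. ■

**Proof of Theorem 5:** *Upper bounds.* Fix $\varepsilon$. For large $j$ and $t\in[j^2,(j+1)^2]$, (20) allows us to use (21) with $\lambda=(2+3\varepsilon)j^2/\kappa$. With $\tau=\ln(\varepsilon\lambda)$, it reads

$$P(t)\le(1+\varepsilon)^3\lambda R(t-\ln\lambda)+C'_\varepsilon.$$

Uniformly on this interval, $\lambda/\Lambda_n\to1+3\varepsilon/2$ and $\tau\sim\ln\Lambda_n$. Its length $L=2j+1$ satisfies $\tau^2/L\to0$. By Lemma 2, the supremum, average and infimum of $R(t-\ln\lambda)$ over the interval are at most $1$, $(1+o(1))/\tau$ and $(1+o(1))/(e\tau)$, respectively. Letting $\varepsilon\to0$ gives the upper bounds in (11)–(13) for $\widehat g^*$.

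*A family of cell models.* Let $a_i$ be any non-increasing sequence with $\ln(1/a_i)/\ln i\to\infty$. For every $\delta\in(0,1)$ we have $a_i\le\Phi_i\le a_i^{1-\delta}\sum_la_l^\delta$, and the last sum is finite. Hence $\ln\Phi_i\sim\ln a_i$.

Set $d_i=\lceil i^{-2}\Phi_i^{-1/\kappa}\rceil$. Then $d_1+\dots+d_i\le i+2\Phi_i^{-1/\kappa}=O(\Phi_i^{-1/\kappa})$, which is (5). Also $\ln d_i\sim\kappa^{-1}\ln(1/a_i)$. Every cell with $na_i\le\Lambda_n$ thus has $2\ln d_i\ge(1-o(1))\Lambda_n$, uniformly as $n\to\infty$. By Theorem 2, almost every realization satisfies, for each rational $\varepsilon\in(0,1/2)$ and all large $n$,

$$n\,IMSE_n(\widehat g)\ge(1-\varepsilon)\sum_ina_i\,1\{na_i\le(1-\varepsilon)\Lambda_n\}-(\ln n)^3. \tag{27}$$

*Lower bound in (13).* Let $F(t)=\exp(t/\ln t)$ for $t\ge e$. Take $a_i=e^{-t_i}$, where $F(t_i)=i+15$. Then $t_i/\ln i\to\infty$, so (27) applies. The number of $t_i\le t$ is $F(t)+O(1)$. The derivative of $\ln F$ is at most $1/\ln t$ and is asymptotic to it. By dominated convergence,

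$$N'(t)=\int_0^\infty e^{-x}\big(F(t+x)-F(t)\big)\,dx+O(1)\sim\frac{F(t)}{\ln t},$$

and consequently $N(t)\sim F(t)$.

Put $t=\ln n$ and $\lambda=(1-\varepsilon)\Lambda_n$. Since $\ln\lambda\sim\ln t$, we have $F(t-\ln\lambda)/F(t)\to1/e$. The sum in (27) is

$$\lambda N'(t-\ln\lambda)\sim\frac{\lambda F(t)}{e\ln\Lambda_n}.$$

Moreover $k_n\le(1+o(1))F(t)$ and $t^3=o(F(t))$. The lower limit in (13) is therefore at least $(1-\varepsilon)^2/e$ for every rational $\varepsilon\in(0,1/2)$, and hence at least $1/e$.

*Lower bounds in (11) and (12).* For $j\ge3$, now set

$$K_j=\prod_{l=3}^j\lceil\ln l\rceil,\qquad t_j=\sum_{l=3}^j\ln\big(l(\ln l)^3\big)\sim j\ln j.$$

Let the sequence $a_i$ list the value $e^{-t_j}$ exactly $K_j$ times, in order of $j$. Since $\ln K_j=o(t_j)$, (27) applies.

Put $\lambda_j=2(1-2\varepsilon)t_j/\kappa$, and consider the sample sizes with $1\le ne^{-t_j}\le\lambda_j$. For large $j$ they satisfy $\ln n\in[t_j,t_{j+1})$. Uniformly over them, $\lambda_j/\Lambda_n\to1-2\varepsilon$, so group $j$ is counted in (27). Also

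$$k_n\le\sum_{l\le j}K_l+\lambda_j\sum_{l>j}K_le^{t_j-t_l}+O(1)=(1+o(1))K_j,$$

because the second sum is $O(K_j/(j\ln^2j))$ and $\lambda_j=O(j\ln j)$. Since $K_j\ge2^{j-2}$, the term $(\ln n)^3$ is $o(K_j)$. Uniformly over these sample sizes, we conclude that

$$P_n(\widehat g)\ge(1-\varepsilon-o(1))\,ne^{-t_j}.$$

Taking the largest of them, and then letting $\varepsilon\to0$, proves the lower bound in (11).

Summing over them gives $\sum_nP_n(\widehat g)/n\ge(1-\varepsilon-o(1))\lambda_j$. Since $\ln\Lambda_n\sim\ln j\sim t_{j+1}-t_j$,

$$\sum_{t_j\le\ln n<t_{j+1}}\frac1n\,\frac{P_n(\widehat g)}{\Lambda_n/\ln\Lambda_n}\ge\big((1-\varepsilon)(1-2\varepsilon)-o(1)\big)(t_{j+1}-t_j).$$

Sum over $j$, use $t_{j+1}/t_j\to1$, and let $\varepsilon\to0$. This proves the lower bound in (12). ■
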